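# Eigenvalue distribution of nonsymmetric Toeplitz Schur complements and the sharpness of Szegő's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schur complements $T_n(e)-T_n(f)T_n(g)^{-1}T_n(h)$ of saddle point matrices with one-level block Toeplitz blocks. The generating functions are integrable, $g$ is Hermitian positive definite almost everywhere, and $h$ need not equal $f^*$. We prove that the eigenvalues are distributed as the symbol $e-fg^{-1}h$, for all $e,f,h$ making this symbol Hermitian and integrable, if and only if $\log\det g$ is integrable. When this condition fails, a scalar symbol gives no information on the eigenvalue distribution: for prescribed integrable scalar $e$ and symbol, there are $f,h$ such that every probability measure on $\mathbb C$ is the limiting distribution of a subsequence. If $g$ is also scalar and continuous, this happens for $e=0$ and continuous $f,h$ with $fh=g$, arbitrarily close to the symmetric choice $f=h=\sqrt g$. For suitable such $g$, the condition number of $T_n(g)$ diverges as slowly as one wishes.

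**MSC (2020)** 15B05, 15A18, 47B35, 65F08

**Keywords** Schur complement, Toeplitz matrices, GLT sequences, eigenvalue distribution, Szegő's condition

## 1 Introduction

Preconditioners for saddle point problems are often designed from the symbol of the Schur complement. For a staggered discontinuous Galerkin (DG) model of incompressible pipe flow, this was done by Mazza, Semplice, Serra-Capizzano and Travaglia [14]. The underlying structure is

$$
\mathcal A_n=\begin{bmatrix}T_n(g)&T_n(h)\\T_n(f)&T_n(e)\end{bmatrix},\qquad
S_n=T_n(e)-T_n(f)T_n(g)^{-1}T_n(h),\qquad \mathscr S=e-fg^{-1}h, \tag{1}
$$

with rectangular off-diagonal blocks. Theorem 16 of [14] gives the eigenvalue distribution of $T_n(f)T_n(g)^{-1}T_n(f^*)$ whenever $g$ is Hermitian positive definite (HPD) almost everywhere. Remark 15 of [14] asserts that, for a product of two Toeplitz factors, the symmetry of the matrices can be replaced by that of the product symbol. It is natural to ask how far these statements can be combined: for which $g$ do the eigenvalues of $S_n$ follow $\mathscr S$ as soon as $\mathscr S$ is Hermitian?

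For singular values, the theory of rectangular Generalized Locally Toeplitz (GLT) sequences gives a complete answer [2]. For eigenvalues, the results known to us rely on exact symmetry or on norm bounds. Hermitian sequences with HPD preconditioners are covered by [10, Theorem 3.1]. Products of Toeplitz matrices with bounded symbols and real product symbol are treated in [17]. Non-Hermitian sequences $T_n(g)^{-1}T_n(f)$ are treated in [6], for bounded symbols and under assumptions that keep $T_n(g)^{-1}$ bounded. The perturbation theorems in [11, 3] need a non-Hermitian part with Frobenius norm $o(\sqrt n)$, or with bounded norm and trace norm $o(n)$. The recent analysis of non-Hermitian block structures in [1] also assumes bounded symbols.

In this work we show that, for integrable generating functions and integrable Hermitian $\mathscr S$, the exact requirement on $g$ is Szegő's condition

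$$
\int_{-\pi}^{\pi}\log\det g(\theta)\,d\theta>-\infty. \tag{2}
$$

Under (2), no symmetry of the matrices is needed (Theorem 11). Our main result is the converse, in a strong form (Theorem 14). Fix any $g$ violating (2), and any integrable scalar functions $e$ and $\mathscr S$. Then there are integrable $f,h$ with Schur symbol $\mathscr S$ for which every probability measure on $\mathbb C$ is a limiting eigenvalue distribution, along a set of sizes of upper density one.

For continuous scalar $g$ violating (2), the same happens to $T_n(f)T_n(g)^{-1}T_n(h)$ for suitable continuous $f,h$ with $fh=g$, although the GLT symbol is the constant $1$ (Theorem 16). These examples are complex-valued and are obtained by a category argument. An explicit example shows that Remark 15 of [14] needs a growth condition on the product symbol when the factors are merely integrable.

The closest precedent we know is due to Simon and Totik [18]. They construct a measure on the unit circle whose orthogonal polynomials have every probability measure on the closed disk as a limiting zero distribution. There the measure is part of the construction, and the zeros are eigenvalues of a pencil whose symbol is $\mathrm e^{\mathbf i\theta}$. Here $g$ is given, and the symbol may be a real constant.

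Some of our ingredients are classical. The use of logarithmic potentials for Toeplitz eigenvalues follows Widom [21], the role of curves that do not enclose a region comes from Tilli [20], and diagonal scaling goes back to Schmidt and Spitzer [16]. The combination of Baire's theorem with oscillations that restore a pointwise constraint is borrowed from differential inclusions [5].

In §2 we fix the notation and develop the spectral and approximation tools. In §3 we prove the three theorems. Examples are discussed in §4, and §5 contains conclusions and open questions.

## 2 Preliminaries

Subsection 2.1 recalls the Toeplitz and GLT facts we use. Subsection 2.2 gives a perturbation theorem and a class of Schur complements whose spectra can be steered. Subsection 2.3 shows what the failure of (2) implies for polynomial approximation.

### 2.1 Block Toeplitz and GLT sequences

We identify $\theta$ with $z=\mathrm e^{\mathbf i\theta}$ on the unit circle $\mathbb T$. Normalized Lebesgue measure is denoted by $m$, and integrals with no indicated measure are taken with respect to $m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\rm tr}$ for the trace norm.

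For an integrable $\phi:\mathbb T\to\mathbb C^{s\times q}$ with Fourier coefficients $\hat\phi_j$, set $T_n(\phi)=[\hat\phi_{i-k}]_{i,k=0}^{n-1}$. If vectors are identified with vector polynomials of degree less than $n$, then $T_n(\phi)p=\Pi_n(\phi p)$, where $\Pi_n$ keeps the powers $z^0,\dots,z^{n-1}$.

Throughout, $g$ is an integrable $s\times s$ function that is HPD a.e., so every $T_n(g)$ is HPD. The functions $e,f,h$ in (1) are integrable, of sizes $q\times q$, $q\times s$, $s\times q$. The integral in (2) is either finite or $-\infty$.

Let $\mathcal P$ be the space of Borel probability measures on $\mathbb C$ with the weak topology, which is separable and metrizable. For a matrix $A$ of order $d$, let $\mu[A]=\frac1d\sum_j\delta_{\lambda_j(A)}$.

**Definition 1.** For a measurable $\kappa:\mathbb T\to\mathbb C^{q\times q}$, let $\nu_\kappa=\int\mu[\kappa(z)]\,dm(z)$. We write $\{A_n\}_n\sim_\lambda\kappa$ if $\mu[A_n]\to\nu_\kappa$ in $\mathcal P$.

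**Definition 2.** A sequence $\{A_n\}_n$ is *spectrally universal* if, for every nonempty open $\mathcal U\subset\mathcal P$, there are arbitrarily large $N$ such that $\mu[A_n]\in\mathcal U$ for all $N\le n\le N^2$.

For such a sequence, each measure in $\mathcal P$ is the limit of $\mu[A_n]$ along a set of indices of upper density one.

We need three properties of block GLT sequences, valid also for rectangular blocks [2].

- **GLT1** If $\phi$ is integrable, then $\{T_n(\phi)\}_n\sim_{\rm GLT}\phi$.
- **GLT2** Linear combinations, products and adjoints of GLT sequences of compatible sizes are GLT, and the symbols undergo the same operations. This also holds for inverses when the symbol is invertible a.e.
- **GLT3** If $\{A_n\}_n\sim_{\rm GLT}\kappa$ and the $A_n$ are Hermitian, then $\{A_n\}_n\sim_\lambda\kappa$. If $\{A_n\}_n\sim_{\rm GLT}0$, then for each $\varepsilon>0$ only $o(n)$ singular values of $A_n$ exceed $\varepsilon$.

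In particular $\{S_n\}_n\sim_{\rm GLT}\mathscr S$, whether or not (2) holds. For standard facts on singular values, Hardy spaces and subharmonic functions we refer to [4], [7] and [15].

### 2.2 Some further spectral tools

Arrange singular values in decreasing order, extend them by zeros, and put

$$
\ell_k(A)=\sum_{j\le k}\log(1+\sigma_j(A)),\qquad \ell(A)=\ell_\infty(A)\le\|A\|_{\rm tr}.
$$

The inequalities $\sigma_{2j-1}(A+B)\le\sigma_j(A)+\sigma_j(B)$ and $\sigma_{2j-1}(AB)\le\sigma_j(A)\sigma_j(B)$ give

$$
\ell_k(A+B)\le2\ell_k(A)+2\ell_k(B),\qquad \ell_k(AB)\le2\ell_k(A)+2\ell_k(B). \tag{3}
$$

**Definition 3.** A sequence $\{A_n\}_n$, whose dimensions are fixed multiples of $n$, is *tame* if
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\ell_{\varepsilon n}(A_n)=0.$$

By (3), linear combinations, products and adjoints of tame sequences are tame.

**Lemma 4.**

(i) *If $\phi$ is integrable, then $\{T_n(\phi)\}_n$ is tame.*

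(ii) *If (2) holds, then $\{T_n(g)^{-1}\}_n$ is tame.*

(iii) *If $\{Y_n\}_n$ is tame and $\{Y_n\}_n\sim_{\rm GLT}0$, then $\ell(Y_n)=o(n)$.*

**Proof.** (i) Write $\phi$ as a finite sum of constant matrices times nonnegative integrable functions. This gives $\|T_n(\phi)\|_{\rm tr}\le Cn$. By concavity, $\ell_{\varepsilon n}(T_n(\phi))\le\varepsilon n\log(1+C/\varepsilon)$.

(ii) For $\eta>0$, the function $\varphi(x)=\log^+(\eta/x)$ is convex on $(0,\infty)$. Let $p_j$ be orthonormal eigenvectors of $T_n(g)$, viewed as polynomials. Then $\lambda_j=\int p_j^*gp_j$ and $\sum_jp_j(z)p_j(z)^*=nI_s$ on $\mathbb T$. Jensen's inequality gives
$$\sum_j\varphi(\lambda_j)\le\sum_j\int p_j^*\varphi(g)p_j=n\int\operatorname{tr}\varphi(g).$$
Since $\log(1+1/x)\le\log(1+1/\eta)+\varphi(x)$, we obtain
$$\frac1n\ell_{\varepsilon n}(T_n(g)^{-1})\le\varepsilon\log(1+1/\eta)+\int\operatorname{tr}\log^+(\eta g^{-1}).$$
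Let $\varepsilon\to0$ and then $\eta\to0$. The last integral tends to zero by dominated convergence, because $\operatorname{tr}\log^+(g^{-1})=\operatorname{tr}\log^+g-\log\det g$ is integrable.

(iii) By **GLT3**, $\ell(Y_n)\le\ell_{\varepsilon n}(Y_n)+C\varepsilon n$ for large $n$, with $C$ independent of $\varepsilon$. $\square$

By a *polygonal graph* we mean a set $\Gamma=\{x+\mathbf i\,y(x):x\in\mathbb R\}$, where $y$ is real, bounded, continuous and piecewise linear with finitely many pieces. The real axis is an example.

**Theorem 5.** *Let $\{X_n\}_n$ be a tame sequence of normal matrices of order $qn$, with spectra in a polygonal graph $\Gamma$. Suppose that $\mu[X_n]\to\nu$ in $\mathcal P$, and that $t\,\nu(|w|>t)\to0$ as $t\to\infty$. If $\ell(Y_n)=o(n)$, then $\mu[X_n+Y_n]\to\nu$. The index $n$ may be restricted to any infinite set.*

**Proof.** Let $\{A_n\}_n$ be any tame sequence of square matrices, with eigenvalues ordered by decreasing modulus. Weyl's inequality gives $\sum_{j\le k}\log(1+|\lambda_j(A_n)|)\le\ell_k(A_n)$. As $\ell(A_n)=O(n)$, at most $Cn/\log(1+R)$ eigenvalues have modulus greater than $R$. Tameness then yields
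$$\lim_{R\to\infty}\limsup_n\int_{|w|>R}\log(1+|w|)\,d\mu[A_n](w)=0. \tag{4}$$
This applies to both $X_n$ and $X_n+Y_n$. Thus the measures $\mu[X_n+Y_n]$ are tight, and any limit point $\mu$ has a finite logarithmic moment, as does $\nu$. We must show that $\mu=\nu$.

Put $v(\zeta)=\int\log|\zeta-w|\,d(\mu-\nu)(w)$, which is subharmonic off $\Gamma$. For $\zeta\notin\Gamma$, normality and $\log|\det(I+B)|\le\ell(B)$ give
$$\log|\det(\zeta I-X_n-Y_n)|\le\log|\det(\zeta I-X_n)|+\max\{1,\operatorname{dist}(\zeta,\Gamma)^{-1}\}\,\ell(Y_n).$$
Average this inequality over a circle with center $\zeta$ and radius $r<\operatorname{dist}(\zeta,\Gamma)$, divide by $qn$, and pass to the limit using (4). We get
$$\int\log\max\{r,|\zeta-w|\}\,d\mu(w)\le\int\log|\zeta-w|\,d\nu(w).$$
Hence $v\le0$ off $\Gamma$.

Suppose that $v$ is not identically zero above $\Gamma$. By the maximum principle, $v<0$ there. Take $M>\sup|y|$, and set
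$$\zeta_\pm=\mathbf i(M\pm2),\qquad G(\zeta)=\log\frac{|\zeta-\zeta_-|}{|\zeta-\zeta_+|}.$$
For some $c>0$ we have $v+cG\le0$ on the circle $|\zeta-\zeta_+|=1$. Moreover $G$ vanishes on $\operatorname{Im}\zeta=M$ and at infinity. Therefore $v\le-cG$ on $\{\operatorname{Im}\zeta>M,\ |\zeta-\zeta_+|>1\}$.

For large $R$ we have $G(R\mathrm e^{\mathbf i\theta})\ge1/R$ when $\pi/4\le\theta\le3\pi/4$. So the mean of $v$ on $|\zeta|=R$ is at most $-c/(4R)$. On the other hand, this mean equals
$$\int\log^+\frac{|w|}R\,d(\mu-\nu)(w)\ \ge\ -\int_R^\infty\nu(|w|>t)\,\frac{dt}t=o(1/R),$$
a contradiction. The same argument applies below $\Gamma$. Thus $v=0$ a.e. in $\mathbb C$, and taking the distributional Laplacian gives $\mu=\nu$. $\square$

**Corollary 6.** *For each nonempty open $\mathcal U\subset\mathcal P$ there is a nonempty open $\mathcal O(\mathcal U)\subset C(\mathbb T)$ with the following property. If $\phi\in\mathcal O(\mathcal U)$ and $\ell(J_n)=o(n)$, then $\mu[T_n(\phi)+J_n]\in\mathcal U$ for all large $n$.*

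**Proof.** The set $\mathcal U$ contains a measure $\frac1k\sum_{j=1}^k\delta_{w_j}$ whose atoms have distinct real parts. Join the atoms by a polygonal graph $\Gamma$. Choose a continuous $\tau:\mathbb T\to\Gamma$ equal to $w_j$ on an arc of measure almost $1/k$, so that $\nu_\tau\in\mathcal U$.

Let $C_n=\tau(Z_n)$, where $Z_n$ is the cyclic forward shift. These matrices are normal and uniformly bounded, their spectra lie in $\Gamma$, and $\mu[C_n]\to\nu_\tau$. Also $\|T_n(\tau)-C_n\|_{\rm tr}=o(n)$. Indeed, the difference has bounded rank for a Laurent polynomial, and the general case follows by uniform approximation.

We claim that some ball around $\tau$ has the required property. Otherwise, a diagonal choice gives $\phi_j\to\tau$ uniformly, increasing sizes $n_j$, and matrices $B_j$ with $\ell(B_j)\le n_j/j$, such that $\mu[T_{n_j}(\phi_j)+B_j]\notin\mathcal U$. By (3), $\ell(T_{n_j}(\phi_j)+B_j-C_{n_j})=o(n_j)$. This contradicts Theorem 5. $\square$

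The next estimate is a form of the Erdős–Turán regularity criterion (see [19]). We include a short proof. It does not require (2).

**Lemma 7.** $\log^+\|T_n(g)^{-1}\|=o(n)$.

**Proof.** Since $g\ge\lambda_{\min}(g)I_s$, we may assume $s=1$. Fix $0<r<1$. The Poisson kernels $P_w$ with $|w|=r$ are bounded by $K=(1+r)/(1-r)$. Choose $\eta>0$ with $K\,m(g<\eta)\le1/2$, and let $E=\{g\ge\eta\}$.

Let $p$ have degree less than $n$ and $\max_{\mathbb T}|p|=1$. There is $w$ with $|w|=r$ and $|p(w)|\ge r^n$. Put $\beta=\int_EP_w\in[1/2,1]$. Subharmonicity, $|p|\le 1$ and Jensen's inequality give
$$2n\log r\le\int_EP_w\log|p|^2\le\beta\log\Big(\frac{2K}\eta\int g|p|^2\Big).$$
Since $\int|p|^2\le1$, it follows that $\lambda_{\min}(T_n(g))\ge\eta r^{4n}/(2K)$. As $r$ is arbitrary, the lemma follows. $\square$

The counterexamples rest on the following proposition. For special couplings, the eigenvalues of $S_n$ are governed by the values of the symbol on a circle *inside* the unit disk.

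**Proposition 8.** *Let $q=1$ and $h=gu$, where $u$ is a $\mathbb C^s$-valued polynomial in $z^{-1}$. Suppose that $\Phi=e-fu$ is a Laurent polynomial and that $z\mapsto\Phi(\rho z)$ belongs to $\mathcal O(\mathcal U)$ for some $0<\rho<1$. Then $\mu[S_n]\in\mathcal U$ for all large $n$.*

**Proof.** Let $d$ bound the degree of $u$. For $d\le j<n$, the function $uz^j$ is a polynomial in $z$ of degree less than $n$. Hence
$$T_n(h)z^j=T_n(g)(uz^j),\qquad T_n(f)(uz^j)=T_n(fu)z^j.$$
Therefore $J_n=S_n-T_n(\Phi)$ vanishes outside its first $d$ columns. Toeplitz matrices with integrable symbols have norm $O(n)$, so Lemma 7 gives $\log^+\|J_n\|=o(n)$.

With $D_n=\operatorname{diag}(1,\rho,\dots,\rho^{n-1})$ we have
$$D_nS_nD_n^{-1}=T_n(\Phi(\rho\,\cdot))+D_nJ_nD_n^{-1}.$$
The last term has rank at most $d$ and norm at most $\rho^{-d}\|J_n\|$. Thus $\ell(D_nJ_nD_n^{-1})=o(n)$, and Corollary 6 applies. $\square$

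### 2.3 Weighted approximation without Szegő's condition

The following variant of the Szegő–Kolmogorov–Krein density theorem lets us approximate two unrelated functions at once, one on $\mathbb T$ and one on a smaller disk.

**Lemma 9.** *Let $\gamma$ be integrable and positive a.e., with $\int\log\gamma=-\infty$. Let $B$ be $L^1(\mathbb T)$ or, if $\gamma$ is continuous, the space of continuous functions vanishing on $\{\gamma=0\}$ with the uniform norm. Let $v\in B$ and $0<\rho<1$, and let $Q$ be holomorphic near $\{|z|\le\rho\}$. Then there are polynomials $P_j$ such that $\gamma P_j\to v$ in $B$ and $P_j\to Q$ uniformly on $\{|z|\le\rho\}$.*

**Proof.** Consider a continuous functional on $B\times C(\rho\mathbb T)$ that annihilates all pairs $(\gamma P,P)$ with $P$ a polynomial. It is given by two complex measures $m_1,m_2$. The measure $m_1$ has bounded density in the first case, and is carried by $\{\gamma>0\}$ in the second. For $j\ge0$,
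$$c_j:=\int z^j\gamma\,dm_1=-\int z^j\,dm_2=O(\rho^j).$$
Thus $F_-(z)=\sum_{j\ge0}c_jz^{-j}$ is holomorphic for $|z|>\rho$. By the F. and M. Riesz theorem, $\gamma\,dm_1=F\,dm$ with $F=F_-+F_+$ and $F_+\in H^1$. On $\mathbb T$, the function $F$ is $\gamma$ times an integrable function, so $\int\log|F|=-\infty$.

The function $F$ is holomorphic in $\rho<|z|<1$, and $F(r\,\cdot)\to F$ in $L^1$ as $r\to1$. Hence, for each $\varepsilon>0$,
$$\limsup_{r\to1}\int\log|F(rz)|\,dm(z)\le\int\log(|F|+\varepsilon),$$
and the means on the left tend to $-\infty$. If $F\not\equiv0$, these means are finite and convex in $\log r$, so they are bounded below as $r\to1$. Therefore $F=0$ and $m_1=0$.

Now $m_2$ annihilates all polynomials, and hence $Q$. The Hahn–Banach theorem and the maximum principle complete the proof. $\square$

For matrix-valued $g$, approximation may be possible only in certain directions, as in multivariate prediction theory [12]. Let $\mathcal H$ be the closure in $L^1(\mathbb T,\mathbb C^s)$ of
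$$\{gu:\ u\text{ a }\mathbb C^s\text{-valued polynomial in }z^{-1}\}.$$

**Lemma 10.** *If (2) fails, there is a measurable unit vector field $\xi:\mathbb T\to\mathbb C^s$ such that $\gamma=|g\xi|$ satisfies $\int\log\gamma=-\infty$, and $\alpha\gamma^{-1}g\xi\in\mathcal H$ for every scalar $\alpha\in L^1$.*

**Proof.** A function $\phi\in L^\infty(\mathbb T,\mathbb C^s)$ annihilates $\mathcal H$, under the pairing $\int\phi^*h$, exactly when $g\phi$ belongs to $H^1$ and vanishes at $0$. Choose annihilators $\phi_1,\dots,\phi_r$, with $r\ge0$ maximal, such that $F=g[\phi_1,\dots,\phi_r]$ has rank $r$ on a set of positive measure. Empty determinants are taken to be $1$.

If $r>0$, some $r\times r$ minor of $F$ is a nonzero function in $H^{1/r}$, so the logarithm of its modulus is integrable. Thus $F$ has rank $r$ a.e. and, by the Cauchy–Binet formula, $\int\log\det(F^*F)>-\infty$. By maximality, $g\phi$ lies a.e. in the range of $F$ for every annihilator $\phi$.

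Let the columns of $W$ form a measurable orthonormal basis of the orthogonal complement of that range. Apply Jacobi's identity for complementary minors in the orthonormal basis $[W,F(F^*F)^{-1/2}]$. It gives
$$\det(W^*gW)=\det g\;\frac{\det(F^*g^{-1}F)}{\det(F^*F)}.$$
The matrix $F^*g^{-1}F=[\phi_i^*g\phi_j]$ is integrable. Hence $\int\log\det(W^*gW)=-\infty$, and in particular $r<s$.

Set $\xi=Wx$, where $x$ is a measurable unit eigenvector for the smallest eigenvalue of $W^*gW$. Then $\int\log(\xi^*g\xi)=-\infty$. Since $\gamma^2\le\|g\|\,\xi^*g\xi$, also $\int\log\gamma=-\infty$. Finally, $\phi^*g\xi=0$ a.e. for every annihilator $\phi$, and the Hahn–Banach theorem gives the last assertion. $\square$

## 3 Spectral analysis

We first study $S_n$ under condition (2). We then turn to the case where (2) fails, with integrable couplings and afterwards with continuous ones.

### 3.1 Spectral study of the Schur complement under Szegő's condition

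**Theorem 11.** *Suppose that (2) holds, that $\mathscr S$ is Hermitian a.e., and that*
$$t\,m(\|\mathscr S\|>t)\to0\qquad(t\to\infty), \tag{5}$$
*which is the case if $\mathscr S$ is integrable. Then $\{S_n\}_n\sim_\lambda\mathscr S$.*

**Proof.** By Lemma 4(i)–(ii), $\{S_n\}_n$ is tame. So are the sequences $X_n=(S_n+S_n^*)/2$ and $Y_n=(S_n-S_n^*)/2$, whose GLT symbols are $\mathscr S$ and $0$. Thus $\mu[X_n]\to\nu_{\mathscr S}$ by **GLT3**, and $\ell(Y_n)=o(n)$ by Lemma 4(iii). Apply Theorem 5 with $\Gamma=\mathbb R$. $\square$

**Remark 12.** The same proof allows an additive correction $R_n$ with $\ell(R_n)=o(n)$, for instance one of bounded rank and polynomially growing norm. It also covers a non-Hermitian $g$ whose Hermitian part $g_H$ is HPD a.e. and satisfies (2). Indeed, $\sigma_j(T_n(g))\ge\sigma_j(T_n(g_H))$ by the Fan–Hoffman inequality [9], so $\{T_n(g)^{-1}\}_n$ is still tame.

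### 3.2 Spectral study of the Schur complement when Szegő's condition fails

From now on $q=1$. We will move a given pair $(f,h)$ slightly, to a pair covered by Proposition 8. This changes the Schur symbol. We will then restore the symbol without changing the low-order Fourier coefficients of $f$ and $h$. Both moves use the following pointwise construction.

**Lemma 13.** *Let $\xi$ be a measurable unit vector field and $\gamma=|g\xi|$. Let $\Delta$ be a measurable scalar function, and let $a$ be a measurable square root of $\gamma\Delta$. Given $f,h$, there are measurable functions $\omega$ and $t_-<0<t_+$, with $|\omega|=1$ and $t_+t_-=-1$, such that*
$$f_\pm=f+t_\pm\,\omega a\,\xi^*,\qquad h_\pm=h+t_\pm\,\bar\omega a\,\gamma^{-1}g\xi$$
*satisfy*
$$f_\pm g^{-1}h_\pm=fg^{-1}h+\Delta,\qquad |t_\pm a|\le|a|+|f|+\gamma|g^{-1}h|. \tag{6}$$
*Moreover, $p=-t_-/(t_+-t_-)\in(0,1)$ satisfies*
$$pt_++(1-p)t_-=0,\qquad p|t_+|+(1-p)|t_-|\le1. \tag{7}$$

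**Proof.** Where $a=0$, take $\omega=1$ and $t_\pm=\pm1$. Elsewhere, put $A=\gamma\xi^*g^{-1}h/a$ and $B=f\xi/a$. Choose $\omega$ so that $\omega(A-\bar B)\ge0$, with $\omega=1$ if $A=\bar B$. Then $b=\omega A+\bar\omega B$ is real. Direct expansion gives
$$(f+t\omega a\xi^*)\,g^{-1}(h+t\bar\omega a\gamma^{-1}g\xi)=fg^{-1}h+\Delta\,(t^2+bt).$$
Let $t_\pm$ be the roots of $t^2+bt=1$. Then $|t_\pm|\le1+|b|$, which proves (6). The first relation in (7) is immediate. The left side of the second is $2/(t_+-t_-)\le1$. $\square$

We also use Lyapunov's convexity theorem in the following form [13, 8]. If $v_\pm:\mathbb T\to\mathbb C^k$ are integrable and $p:\mathbb T\to[0,1]$ is measurable, then there is a measurable set $E$ with
$$\int_Ev_++\int_{\mathbb T\setminus E}v_-=\int\big(pv_++(1-p)v_-\big). \tag{8}$$

**Theorem 14.** *Suppose that (2) fails, and let $e$ and $\mathscr S$ be any integrable scalar functions. Then*
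$$\mathcal X=\{(f,h)\in L^1(\mathbb T,\mathbb C^{1\times s})\times\mathcal H:\ e-fg^{-1}h=\mathscr S\ \text{a.e.}\}$$
*is a nonempty complete metric space for the $L^1$ distance. The pairs for which $\{S_n\}_n$ is spectrally universal form a dense $G_\delta$ subset of $\mathcal X$.*

**Proof.** Take $\xi,\gamma$ from Lemma 10, and note that $\gamma\le\|g\|$ is integrable. If $a^2=\gamma(e-\mathscr S)$, then $a\in L^1$ and $(a\xi^*,a\gamma^{-1}g\xi)\in\mathcal X$. Passing to a.e. convergent subsequences shows that $\mathcal X$ is closed.

For a nonempty open $\mathcal U\subset\mathcal P$ and $l\in\mathbb N$, let
$$\mathcal G(\mathcal U,l)=\{(f,h)\in\mathcal X:\ \text{for some }N\ge l,\ \mu[S_n]\in\mathcal U\text{ for all }N\le n\le N^2\}. \tag{9}$$
This set is open, because each $\mu[S_n]$ depends continuously on $(f,h)$. The universal pairs form the intersection of these sets over all $l$ and all $\mathcal U$ in a countable base. By Baire's theorem, it suffices to prove that each of them is dense. Fix $\mathcal U$, $l$, a pair $(f_0,h_0)\in\mathcal X$ and $\varepsilon>0$.

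*Step 1: changing the symbol.* Choose a Laurent polynomial $\tau\in\mathcal O(\mathcal U)$, and $k$ such that $z^k\tau$ is a polynomial. Let $\mathscr S'$ be a bounded approximation of $\mathscr S$ in $L^1$. Apply Lemma 9 with $\rho=1/2$, $v=\gamma z^k\mathscr S'$ and $Q(z)=z^k\tau(2z)$, and put $\Phi=z^{-k}P_j$. We have
$$\int\sqrt{\gamma|\Phi-\mathscr S|}\le\|\gamma(\Phi-\mathscr S')\|_{L^1}^{1/2}+\big(\|\gamma\|_{L^1}\|\mathscr S'-\mathscr S\|_{L^1}\big)^{1/2}.$$
Thus we can choose $\mathscr S'$ and then $j$ so that
$$\Phi(\cdot/2)\in\mathcal O(\mathcal U),\qquad\int\sqrt{\gamma|\Phi-\mathscr S|}<\varepsilon. \tag{10}$$
After adding a small constant to $\Phi$, we may also assume that $\Psi=e-\Phi$ is nonzero a.e.

Apply Lemma 13 to $(f_0,h_0)$ with $\Delta=\mathscr S-\Phi$, and at each point select a root $t_\pm$ of modulus at most $1$. We obtain $(f',h')$ with
$$f'g^{-1}h'=\Psi,\qquad\|f'-f_0\|_{L^1}<\varepsilon,\qquad\|h'-h_0\|_{L^1}<\varepsilon.$$
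By Lemma 10, $h'\in\mathcal H$.

*Step 2: making $g^{-1}h$ a polynomial.* Put $u'=g^{-1}h'$, which is nonzero a.e. because $f'u'=\Psi$. Choose polynomials $u_j$ in $z^{-1}$ with $gu_j\to h'$ in $L^1$ and a.e. Then $u_j\to u'$ a.e. For $c$ in the ball $B_\eta=\{c\in\mathbb C^s:|c|<\eta\}$, put $u=u_j+c$ and
$$f_{j,c}=f'+(\Psi-f'u)\frac{u^*}{|u|^2}.$$
For each $j$ this is defined a.e., except for at most one value of $c$. We have $f_{j,c}u=\Psi$ and
$$|f_{j,c}-f'|\le\min\Big\{|f'|+\frac{|\Psi|}{|u_j+c|},\ \ |f'|\,\frac{|u'-u_j|+\eta}{|u_j+c|}\Big\}. \tag{11}$$

The function $1/|x|$ is locally integrable on $\mathbb C^s$. Treating $|x|\ge2\eta$ and $|x|<2\eta$ separately, we see that the mean of $1/|x+c|$ over $c\in B_\eta$ is at most $C_s/(|x|+\eta)$. After averaging in $c$, the first bound in (11) gives the integrable majorant $|f'|+C_s|\Psi|/\eta$. The second bound and Fatou's lemma then give
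$$\limsup_{j\to\infty}\ \operatorname*{mean}_{c\in B_\eta}\|f_{j,c}-f'\|_{L^1}\le C_s\int|f'|\frac\eta{|u'|+\eta}.$$
The right side tends to zero with $\eta$. We can therefore choose $\eta$, $j$ and $c$, in this order, so that $f_1=f_{j,c}$ and $h_1=gu$ are within $\varepsilon$ of $f'$ and $h'$ in $L^1$.

Since $e-f_1u=\Phi$, Proposition 8 applies to $(f_1,h_1)$. Fix $N\ge l$ such that, for this pair, $\mu[S_n]\in\mathcal U$ for all $n\ge N$.

*Step 3: restoring the symbol.* Apply Lemma 13 to $(f_1,h_1)$ with $\Delta=\Phi-\mathscr S$. Here $\|a\|_{L^1}<\varepsilon$ by (10). The functions $t_\pm a$ are integrable by (6), since $g^{-1}h_1=u$ is bounded. Apply (8), with the weight $p$ of (7), to the vectors $v_\pm$ with components
$$|t_\pm a|,\qquad z^{-j}(f_\pm-f_1),\qquad z^{-j}(h_\pm-h_1)\qquad(|j|<N^2).$$
Let $(f_2,h_2)$ equal $(f_+,h_+)$ on the resulting set $E$, and $(f_-,h_-)$ elsewhere. By (6) and Lemma 10, $(f_2,h_2)\in\mathcal X$.

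By (7), $f_2$ and $h_2$ are within $\varepsilon$ of $f_1$ and $h_1$ in $L^1$, and have the same Fourier coefficients for $|j|<N^2$. So the two pairs give the same matrices $S_n$ for $n\le N^2$. Hence $(f_2,h_2)\in\mathcal G(\mathcal U,l)$, and its components are within $3\varepsilon$ of those of $(f_0,h_0)$. $\square$

For $s=1$, Lemma 10 gives $\mathcal H=L^1$. In that case universality is generic among all integrable couplings with the prescribed Schur symbol. Combining Theorems 11 and 14 answers the question raised in the introduction.

**Corollary 15.** *For an integrable $g$ that is HPD a.e., the following are equivalent.*

(i) *Condition (2) holds.*

(ii) *$\{S_n\}_n\sim_\lambda\mathscr S$ for every $q$ and all integrable $e,f,h$ such that $\mathscr S$ is Hermitian and integrable.*

(iii) *The measures $\mu[T_n(f)T_n(g)^{-1}T_n(h)]$ converge for every integrable row $f$ and column $h$ with $fg^{-1}h=1$ a.e.*

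### 3.3 Spectral study in the case of continuous symbols

In the scalar case, the same failure occurs with continuous couplings, arbitrarily close to the symmetric situation of [14, Theorem 16]. Write $K_n=T_n(f)T_n(g)^{-1}T_n(h)$.

**Theorem 16.** *Let $g$ be scalar, continuous and positive a.e., with $\int\log g=-\infty$, and let $Z=\{g=0\}$. Give*
$$\mathcal X=\{(f,h)\in C(\mathbb T)^2:\ fh=g,\ \ f=h=0\text{ on }Z\}$$
*the uniform distance. The pairs for which $\{K_n\}_n$ is spectrally universal form a dense $G_\delta$ subset of $\mathcal X$. In particular, they occur arbitrarily close to $(\sqrt g,\sqrt g)$.*

**Proof.** The space $\mathcal X$ is complete. As before, it suffices to prove the density of the sets (9), with $K_n$ in place of $S_n$. Fix $\mathcal U$, $l$, $(f_0,h_0)\in\mathcal X$ and $0<\varepsilon<1$. Let
$$V=\{|f_0|+|h_0|<\varepsilon\},$$
an open neighborhood of $Z$. On $\mathbb T\setminus V$, the functions $f_0,h_0,g$ are bounded away from zero. Let $0<\eta<\varepsilon$ be small, depending only on $f_0,h_0,\varepsilon$, as specified in Step 2.

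*Step 1: a pair covered by Proposition 8.* Choose a Laurent polynomial $\tau\in\mathcal O(\mathcal U)$, and $k$ such that $z^k\tau$ is a polynomial. By Lemma 9 there is a nonzero polynomial $U$ with $\|g\bar U-h_0\|_\infty<\eta$. Choose a Laurent polynomial $\tilde f$ with $\|\tilde f-f_0\|_\infty<\eta$.

On $\mathbb T$, the product $\tilde f\bar U$ coincides with a Laurent polynomial $\Phi_0$. By adding to $\tilde f$ a small multiple of a high power of $z^{-1}$, we may assume that $\Phi_0$ has a pole of order greater than $k$ at $0$. Choose $\rho<1$ so that $\Phi_0$ has no zeros in $0<|z|\le\rho$. Then $Q(z)=\tau(z/\rho)/\Phi_0(z)$ is holomorphic near $\{|z|\le\rho\}$.

Lemma 9 gives polynomials $P_j$ with $P_j\to Q$ on this disk and $gP_j\to g$ uniformly on $\mathbb T$. In particular, $P_j\to1$ uniformly on $\mathbb T\setminus V$. Define, a.e. on $\mathbb T$,
$$u=\overline{UP_j},\qquad h_1=gu,\qquad f_1=\tilde f\,P_j/\overline{P_j}.$$
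Then $u$ is a polynomial in $z^{-1}$, and $f_1u$ is the Laurent polynomial $\Phi=\Phi_0P_j$. For large $j$ we have $\Phi(\rho\,\cdot)\in\mathcal O(\mathcal U)$ and
$$|h_1-h_0|<\eta,\quad|f_1|<|f_0|+\eta\ \text{ a.e. on }\mathbb T,\qquad|f_1-f_0|<\eta\ \text{ on }\mathbb T\setminus V.$$
Apply Proposition 8 with $e=0$ and $f=-f_1$. It gives $N\ge l$ such that, for the pair $(f_1,h_1)$, $\mu[K_n]\in\mathcal U$ for all $n\ge N$.

*Step 2: restoring the product.* At almost every point we write $(f_1,h_1)$ as a convex combination of two pairs with product $g$.

On $V\setminus Z$, use Lemma 13 with $\xi=1$ and $a^2=g-f_1h_1$. Here $|f_1|,|h_1|<2\varepsilon$ and $|a|<3\varepsilon$. So (6) gives $|f_\pm|,|h_\pm|<9\varepsilon$.

On $\mathbb T\setminus V$, use equal weights and
$$f_\pm=f_1(1\pm t),\qquad h_\pm=h_1(1\mp t),\qquad t^2=1-\frac g{f_1h_1}.$$
If $\eta$ is small enough, these pairs are well defined, and $f_\pm/f_0$ has a logarithm of modulus at most $\varepsilon$.

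By (8) we can select one of the two pairs at each point while preserving the Fourier coefficients of $f_1,h_1$ of order $|j|<N^2$. The resulting measurable pair has product $g$. It can therefore be written a.e. as $(f_2,h_2)=(f_0\exp\psi,\ h_0\exp(-\psi))$, where
$$|\psi|\le\varepsilon\ \text{ on }\mathbb T\setminus V,\qquad-\log\frac{9\varepsilon}{|h_0|}\le\operatorname{Re}\psi\le\log\frac{9\varepsilon}{|f_0|}\ \text{ on }V\setminus Z. \tag{12}$$
For this pair, $\mu[K_n]\in\mathcal U$ when $N\le n\le N^2$.

*Step 3: restoring continuity.* Choose continuous $\psi_j'$ with $|\psi_j'|\le\varepsilon$ and $\psi_j'\to\psi\mathbf 1_{\mathbb T\setminus V}$ a.e. Choose continuous $\psi_j''$ with compact support in $V\setminus Z$ and $\psi_j''\to\psi\mathbf 1_{V\setminus Z}$ a.e. The interval for $\operatorname{Re}\psi$ in (12) contains $0$ and has continuous endpoints on $V\setminus Z$. By truncation, we may assume that it also contains $\operatorname{Re}\psi_j''$.

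Put $\psi_j=\psi_j'+\psi_j''$. The pairs $(f_0\exp\psi_j,\ h_0\exp(-\psi_j))$ belong to $\mathcal X$. On $V$ their components have modulus at most $9\varepsilon\exp\varepsilon$, and outside $V$ we have $|\psi_j|\le\varepsilon$. So they are uniformly within $C\varepsilon$ of $(f_0,h_0)$, where $C$ depends only on $\|f_0\|_\infty$ and $\|h_0\|_\infty$.

By bounded convergence, these pairs tend to $(f_2,h_2)$ in $L^1$. For large $j$ they therefore belong to $\mathcal G(\mathcal U,l)$. $\square$

## 4 Examples

We now illustrate the hypotheses of §3 and test whether they can be relaxed.

**The staggered DG pivot.** In the constant cross-section case of [14], $g$ is $2-2\cos\theta$ times a constant HPD matrix, so (2) holds and our counterexamples do not affect that application. By Theorem 11, the gradient and divergence symbols may be replaced by any integrable ones, not necessarily adjoint to each other, as long as $\mathscr S$ remains Hermitian and integrable.

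**A single flat zero.** Let $g(\theta)=\exp(-|\theta|^{-\alpha})$ with $\alpha>0$, and consider continuous factorizations $g=fh$. If $\alpha<1$, then $\{K_n\}_n\sim_\lambda1$ for all of them. If $\alpha\ge1$, there are factorizations arbitrarily close to $f=h=\sqrt g$ for which $\{K_n\}_n$ is spectrally universal.

The matrix $K_n$ has the same eigenvalues as $T_n(g)^{-1}\big(T_n(h)T_n(f)\big)$. Thus an HPD Toeplitz preconditioner with exactly the right GLT symbol need not produce even a weak eigenvalue cluster at $1$.

**Products of two Toeplitz matrices.** For $g=I_s$ and $e=0$, Theorem 11 establishes the eigenvalue statement of [14, Remark 15] for all integrable rectangular factors whose product is Hermitian and satisfies (5). One cannot replace (5) by boundedness of $t\,m(\|\mathscr S\|>t)$. Take
$$f(z)=h(z)=\Big(\mathbf i\,\frac{1+z}{1-z}\Big)^{1/2},$$
which belongs to $H^p$ for all $p<2$. On $\mathbb T$ the product $fh=-\cot(\theta/2)$ is real, and $t\,m(|fh|>t)\to2/\pi$. However, $T_n(f)T_n(h)$ is lower triangular, and all its eigenvalues equal $\mathbf i$.

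**Almost well-conditioned pivots.** One might hope to replace (2) by a mild growth bound on the condition number of $T_n(g)$. No divergent bound is sufficient.

**Proposition 17.** *Let $\beta_n\ge1$ and $\beta_n\to\infty$. There is a continuous $g:\mathbb T\to[0,1]$, vanishing only at $\theta=0$, such that $\int\log g=-\infty$ and $\|T_n(g)^{-1}\|\le4\beta_n$ for all $n$. Consequently there are continuous $f,h$ with $fh=g$ such that $\|K_n\|=O(\beta_n)$ and $\{K_n\}_n$ is spectrally universal.*

**Proof.** Replacing $\beta_n$ by $\inf_{k\ge n}\beta_k$, we may assume that $\varepsilon_n=1/\beta_n$ is nonincreasing. Choose a continuous $g_0:\mathbb T\to[0,1]$, even and nondecreasing in $|\theta|$, with $g_0(\pi/(2n))=\varepsilon_n$. Then $m(g_0<\varepsilon_n)\le1/(2n)$.

For $j\ge1$, let $I_j=[2^{-j},2^{1-j}]$ and $\delta_j=\exp(-1/m(I_j))$. Choose $N_j$ so that $\varepsilon_n\le\delta_j\min_{I_j}g_0$ for $n>N_j$. Take a continuous profile on $[0,1]$, with values in $[\delta_j,1]$, that equals $1$ at the endpoints, equals $\delta_j$ on an interval of length $1/4$, and has mean greater than $1/2$. Let $\chi_j$ consist of $M_j$ consecutive rescaled copies of this profile filling $I_j$.

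As $M_j\to\infty$, the function $\chi_j$ converges weakly to the mean of the profile. By finite dimensionality, we can fix $M_j$ so that
$$\int_{I_j}\chi_jg_0|p|^2\ge\frac12\int_{I_j}g_0|p|^2\qquad\text{whenever }\deg p<N_j.$$
Put $g=\chi_jg_0$ on $I_j$ and $g=g_0$ elsewhere. Then $g$ is continuous and vanishes only at $0$. Each $I_j$ contributes at most $-1/4$ to $\int\log g$, so this integral is $-\infty$.

Let $\deg p<n$. On the intervals with $n\le N_j$ the displayed inequality applies, and on the other intervals $g\ge\varepsilon_n$. Using $|p|^2\le n\int|p|^2$, we obtain
$$\int g|p|^2\ge\frac12\int\min(g_0,\varepsilon_n)|p|^2\ge\frac{\varepsilon_n}2\int_{\{g_0\ge\varepsilon_n\}}|p|^2\ge\frac{\varepsilon_n}4\int|p|^2.$$
This proves the bound on $T_n(g)^{-1}$. The last assertion follows from Theorem 16. $\square$

The assumption $\beta_n\to\infty$ is necessary. If $fh=g$ and $\|K_n\|$ is bounded, then Lemma 4(iii) applies to $K_n-I_n$, and Theorem 5 gives $\{K_n\}_n\sim_\lambda1$.

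## 5 Conclusion and perspectives

We have determined how far the Schur complement calculus of [14] extends beyond symmetric couplings, for integrable generating functions and integrable Hermitian Schur symbols. It extends exactly to the pivots satisfying Szegő's condition. For every other pivot, any integrable scalar Schur symbol is compatible with all limiting eigenvalue distributions at once, while the singular values continue to follow the symbol.

Several questions remain. Our construction gives no modulus of continuity for the couplings, and we do not know whether $C^\infty$ counterexamples exist for pivots such as $\exp(-|\theta|^{-2})$. We have also not decided whether, for an integrable Hermitian symbol, the whole sequence can converge to a wrong distribution. Finally, the approximation arguments of §2.3 are one-dimensional. The exact condition for multilevel pivots, which arise when the domain is no longer a thin pipe, is left open.
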